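# Continuous LoRA Training in the NTK Regime Requires Linear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent kernel (NTK) regime, low-rank adaptation (LoRA) of rank $r\approx\sqrt N$ matches full fine-tuning on any one dataset of size $N$. We ask what rank is needed if the adapter must depend continuously on the data, as it does when it comes from a hypernetwork or from finitely many gradient steps with a fixed seed. We show: (i) with weight decay, continuity in the labels alone raises the worst-case rank from $\Theta(\sqrt N)$ to $\Theta(N)$; (ii) over general families of tasks, each task parameter costs exactly one unit of rank, and gradient descent meets this bound with one extra unit; (iii) for Gaussian features, successful rank-$r$ factors can be forced to amplify label perturbations by order $\sqrt{N/r}$ in mean square, and this order is attained.

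## 1 Introduction

LoRA (Hu et al., 2021) fine-tunes a pre-trained weight matrix by adding a product $\boldsymbol\delta=\mathbf u\mathbf v^\intercal$ of two factors with $r$ columns. Jang, Lee, and Ryu (2024) studied it for a linearized network with $N$ data points and $K$ outputs. They proved that full fine-tuning has a solution whose rank satisfies $\frac{r(r+1)}2\le KN$. They also proved that, once $\frac{r(r+1)}2>KN$, a small generic perturbation makes every second-order stationary point of the LoRA objective globally optimal.

These results fix the dataset first. A fine-tuning procedure, however, is a map from datasets to factors, and this map is often continuous. Finitely many gradient steps from a fixed seed define such a map. So does a hypernetwork that reads a task embedding and outputs $(\mathbf u,\mathbf v)$. This suggests a question: *can the low-rank solutions be chosen continuously in the data, and at what rank?*

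**Contribution.** Let $\rho\approx\sqrt{2KN}$ be the largest integer with $\frac{\rho(\rho+1)}2\le KN$.

First, fix the model and the inputs, and vary the labels. A near-optimal product $\boldsymbol\delta$ can be chosen continuously at rank $\rho$. For the factors, the worst-case rank lies between $KN/2$ and $KN$. Below $KN/2$, every continuous procedure can be made to do no better than the pre-trained model on a task with a rank-one optimum. Without weight decay, rank $\rho+1$ is enough.

Second, for $p$-parameter families of tasks and procedures that return the best of $s$ continuous candidates, the required rank is exactly
$$\rho+\lfloor p/s\rfloor .$$
With one more unit of rank, gradient descent from $s$ random seeds solves all tasks of the family simultaneously.

Third, for Gaussian features we determine the trade-off between rank, sensitivity, and average loss up to absolute constants.

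### 1.1 Prior works

**Rank requirements of LoRA.** The bounds of Jang et al. (2024) build on work on semidefinite programs by Barvinok (1995), Pataki (1998), and Boumal et al. (2016). Smaller ranks have been studied under additional assumptions on the loss or the features (Kim et al., 2025; McRae and Zhang, 2026; Park, 2026). Nguyen-Chi et al. (2026) replace $KN$ by a bottleneck rank and extend the dimension count to moving features. All of these works treat one dataset at a time. Hypernetworks that generate LoRA factors (Charakorn et al., 2025; Liu et al., 2026) must serve a whole family.

**Parametric factorization.** The closest optimization work we know is that of Bellon et al. (2022). They follow a factorized semidefinite program along one parameter, under nondegeneracy assumptions that keep the solution unique and of constant rank. We allow any number of parameters, non-unique solutions, and changes of rank.

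**Topological obstructions.** It is classical that a rank-$k$ vector bundle over a $p$-dimensional base embeds in a trivial bundle of rank $k+p$, and that Stiefel–Whitney classes can obstruct smaller embeddings (see Milnor and Stasheff, 1974). Toms (2008) proves related results for complex matrix fields of varying rank. These facts explain the form of our formula, but they leave two difficulties. In a family, the optimal rank of the perturbed problem can exceed $\rho$. Also, when only labels vary, the obstruction must be produced by a single set of $KN$ features.

Our treatment of several candidates uses the cup-product argument of Schwarz (1966), which Smale (1987) applied to algorithms. Projective spaces and eigenvector bundles appear in the study of quadratic systems by Barvinok (2001) and Agrachev and Lerario (2012). In learning theory, topological obstructions are known for canonicalization (Dym et al., 2024) and replicability (Chase et al., 2024).

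### 1.2 Organization

Section 2 defines task families and continuous rules. Section 3 treats fixed inputs, and Section 4 gives the exact rank for general families. Section 5 concerns gradient descent, and Section 6 concerns sensitivity. Proofs omitted from these sections are in the appendices.

## 2 Problem setting and preliminaries

**Notation.** We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\|\cdot\|$ for Euclidean and operator norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The symmetric and positive semidefinite $d\times d$ matrices are $\mathbb S^d$ and $\mathbb S^d_+$. The unit sphere of $\mathbb R^{p+1}$ is $S^p$, and $\mathcal R(\cdot)$ denotes a range. Put
$$M=KN,\qquad d=m+n,\qquad \tau(k)=\tfrac{k(k+1)}2,\qquad \rho=\max\{k:\tau(k)\le M\}.$$
Since $\tau(\rho+1)\ge M+1$,
$$\tau(k)-M\ge k-\rho\qquad\text{for }k>\rho. \tag{1}$$
The matrices in $\mathbb S^d$ of nullity $k$ form a manifold $\Sigma_k$ of dimension $\tau(d)-\tau(k)$ (Helmke and Shayman, 1995, Proposition 2.1).

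**LoRA in the NTK regime.** As in Jang et al. (2024), the linearized empirical risk of $\boldsymbol\delta\in\mathbb R^{m\times n}$ is
$$\hat L(\boldsymbol\delta)=\frac1N\sum_{i=1}^N\ell\big(f_{\mathbf W_0}(X_i)+\langle\mathbf G(X_i),\boldsymbol\delta\rangle,Y_i\big)=h(\mathcal A\boldsymbol\delta).$$
The linear map $\mathcal A\colon\mathbb R^{m\times n}\to\mathbb R^M$ collects the Jacobian features $\mathbf G(X_i)$, and $h$ is convex and non-negative. We allow any $\mathcal A$. Several adapted layers correspond to block diagonal features. After shifting and scaling, the squared loss is $\hat L_y(\boldsymbol\delta)=\frac12\|\mathcal A\boldsymbol\delta-y\|^2$, with labels $y\in\mathbb R^M$.

The LoRA objective and the optimal value of full fine-tuning are
$$F(Q)=\hat L(\mathbf u\mathbf v^\intercal)+\frac\lambda2\|Q\|_F^2,\quad Q=\begin{bmatrix}\mathbf u\\ \mathbf v\end{bmatrix}\in\mathbb R^{d\times r},\qquad F^\star=\min_{\boldsymbol\delta}\ \hat L(\boldsymbol\delta)+\lambda\|\boldsymbol\delta\|_*.$$
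They are comparable because $\|\boldsymbol\delta\|_*$ is the least value of $\frac12\|Q\|_F^2$ over factorizations of $\boldsymbol\delta$ (Recht et al., 2010, Lemma 5.1). We assume $\lambda>0$ except in Proposition 3.2.

**Families of tasks.** Let $\mathcal T$ be a compact subset of a smooth $p$-dimensional manifold $\mathcal M$. A *$p$-parameter family* assigns a risk $\hat L_\theta$ to each $\theta\in\mathcal M$. Near each point we require $\hat L_\theta=h_\theta\circ\mathcal A_\theta$, with $\mathcal A_\theta$ smooth in $\theta$ and $h_\theta(z)$ smooth in $(\theta,z)$. For $\theta\in\mathcal T$, the function $h_\theta$ is convex and non-negative.

The representation is required only locally because a risk does not determine its data. For instance, negating a feature together with its label leaves the squared loss unchanged. A family has *fixed inputs* if one map $\mathcal A$ serves for all $\theta$. Varying the labels or the sample weights gives such a family.

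**Continuous rules.** A *rule of rank $r$ with $s$ heads* consists of continuous maps $Q_1,\dots,Q_s\colon\mathcal T\to\mathbb R^{d\times r}$. It is *$\varepsilon$-optimal* if
$$\min_{j}F_\theta(Q_j(\theta))<F_\theta^\star+\varepsilon\qquad\text{for all }\theta\in\mathcal T.$$
Rank $r$ *suffices with $s$ heads* if an $\varepsilon$-optimal rule exists for every $\varepsilon>0$. Heads model restarts, or experts chosen by an arbitrary router. Procedures with other discontinuous steps, such as taking singular vectors of a gradient, are outside this definition.

**The convex lift.** For $Z\in\mathbb S^d$, let $\bar Z$ be its upper right $m\times n$ block and let $\mathcal B_\theta Z=\mathcal A_\theta\bar Z$. Following Jang et al. (2024), for $P\in\mathbb S^d$ we set
$$\Psi_{\theta,P}(Z)=\hat L_\theta(\bar Z)+\tfrac\lambda2\operatorname{tr}Z+\langle P,Z\rangle,\qquad F_{\theta,P}(Q)=\Psi_{\theta,P}(QQ^\intercal).$$
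Then $F_{\theta,0}=F_\theta$ and $\min_{Z\succeq0}\Psi_{\theta,0}=F_\theta^\star$. The gradient of $\Psi_{\theta,P}$ is
$$H_{\theta,P}(Z)=\tfrac\lambda2I+P+\mathcal B_\theta^*w,\qquad w=\nabla h_\theta(\mathcal B_\theta Z)\in\mathbb R^M. \tag{2}$$

Let $\Lambda=1+\frac2\lambda\max_{\mathcal T}\hat L_\theta(0)$. If $P,Z\succeq0$ and $\Psi_{\theta,P}(Z)\le\Psi_{\theta,P}(0)$, then $\operatorname{tr}Z\le\Lambda$. Hence $F_\theta^\star$ is continuous on $\mathcal T$, and
$$\min_{Z\succeq0}\Psi_{\theta,P}\le F^\star_\theta+\frac\varepsilon2\qquad\text{for all }P\in\mathcal P_\varepsilon:=\Big\{P:0\prec P\prec\frac{\varepsilon}{2\Lambda}I\Big\}. \tag{3}$$

**Topological facts.** The Borsuk–Ulam theorem says that a continuous odd map $S^p\to\mathbb R^k$ has a zero if $k\le p$. We also use $H^*(\mathbb{RP}^p;\mathbb Z_2)=\mathbb Z_2[\zeta]/(\zeta^{p+1})$. The tautological line bundle $\xi$ has total Stiefel–Whitney class $1+\zeta$, and total classes multiply under direct sums (Milnor and Stasheff, 1974, §4).

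## 3 Continuous factors need linear rank

In this section the inputs are fixed. The product $\boldsymbol\delta$ and its factors turn out to have very different rank requirements.

**Theorem 3.1.** *Let $\lambda>0$.*

*(a) For every family with fixed inputs and every $\varepsilon>0$, there is a continuous map $\theta\mapsto\boldsymbol\delta(\theta)$ on $\mathcal T$ with $\operatorname{rank}\boldsymbol\delta(\theta)\le\rho$ and $\hat L_\theta(\boldsymbol\delta(\theta))+\lambda\|\boldsymbol\delta(\theta)\|_*<F_\theta^\star+\varepsilon$.*

*(b) For every family with fixed inputs, rank $KN$ suffices with one head.*

*(c) If $KN\ge3$, there are a map $\mathcal A$ independent of $\lambda$, a compact set $\mathcal T\subset\mathbb R^{KN}$ of labels, and $\varepsilon_0>0$ with the following properties for the squared loss. Each $y\in\mathcal T$ has a rank-one optimum, and $F_y^\star\le F_y(0)-\varepsilon_0$. Yet for every rule with $rs<KN/2$, some $y\in\mathcal T$ satisfies*
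$$F_y(Q_j(y))\ge F_y(0)\qquad\text{for all }j.$$

Part (c) applies to gradient descent with any fixed initialization, step sizes, and number of steps. It is consistent with the absence of spurious local minima, because the bad labeling may depend on the initialization. The effect is caused by weight decay.

**Proposition 3.2.** *Let $\lambda=0$ and $\frac{r(r+1)}2>KN$. For every $\mathcal A$, there is an affine map $y\mapsto(\mathbf u,\mathbf v)$ such that $\mathbf u\mathbf v^\intercal$ minimizes $\hat L_y$ for all $y\in\mathbb R^{KN}$.*

Appendix A proves the proposition and parts (a) and (b).

**Illustration of Theorem 3.1.** Let $a=(\cos t,\sin t)$. The matrices $aa^\intercal$ form a closed loop as $t$ runs from $0$ to $\pi$. Their rank-one factorizations of least norm are $\mathbf u=\mathbf v=\pm a$, and a continuous choice returns with the wrong sign. In the same way, the matrices $aa^\intercal$ with $a\in S^p$ need $p+1$ columns. Observing all their entries takes about $p^2/2$ labels, so this example gives only a square-root lower bound. The following lemma produces the same obstruction with $2p+1$ labels.

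**Lemma 3.3.** *For every $p\ge1$, there are an integer $n$, a linear map $J\colon\mathbb R^{2p+1}\to\mathbb R^{n\times n}$, a continuous even map $\phi\colon S^p\to\mathbb R_{\ge0}^{2p+1}$, and a continuous odd map $x\colon S^p\to S^{n-1}$ such that, for every $a$, the largest singular value of $J(\phi(a))$ is simple and has left singular vector $x(a)$.*

*Proof.* We start from Hopf's (1940) embedding of projective space by squaring polynomials. Regard $a\in S^p$ as the coefficient vector of a polynomial of degree at most $p$. Let $\phi(a)$ be the unit vector proportional to
$$\big(a(0)^2,a(1)^2,\dots,a(2p)^2\big).$$
These values determine the polynomial $a^2$. Thus $\langle\phi(a),\phi(b)\rangle\in[0,1]$, and the value $1$ occurs only when $a=\pm b$. By compactness, there is $\eta>0$ such that
$$\langle a,b\rangle^2\le\tfrac34\quad\Longrightarrow\quad\langle\phi(a),\phi(b)\rangle^2\le1-2\eta. \tag{4}$$
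By compactness again, there are $a_1,\dots,a_n\in S^p$ with $\max_l\langle\phi(a),\phi(a_l)\rangle^2\ge1-\eta$ for every $a$. Let $V$ have rows $a_l^\intercal$, put $\gamma=\eta/(2n)$, and define
$$E(w)=\operatorname{diag}\big(\langle w,\phi(a_l)\rangle\big)_{l=1}^n,\qquad J(w)=E(w)(I+\gamma VV^\intercal)^{1/2}.$$

Fix $a$, and write $E=E(\phi(a))=\operatorname{diag}(e_l)$. Let $\mu$ be the largest eigenvalue of
$$J(\phi(a))J(\phi(a))^\intercal=E^2+\gamma EVV^\intercal E.$$
The diagonal entries give $\mu\ge(1+\gamma)\max_le_l^2$. Hence $\mu\ge1-\eta$ and $\Delta:=\mu I-E^2\succ0$. Set
$$T=\gamma V^\intercal E\Delta^{-1}EV=\sum_lc_la_la_l^\intercal,\qquad c_l=\frac{\gamma e_l^2}{\mu-e_l^2}\ge0 .$$
Since $\gamma EVV^\intercal E\preceq\Delta$, we have $\|\sqrt\gamma\,\Delta^{-1/2}EV\|\le1$, and so $T\preceq I$.

Let $x\ne0$ be an eigenvector for $\mu$, and put $b=V^\intercal Ex$. The eigenvalue equation reads $\Delta x=\gamma EVb$. It follows that $b\neq0$ and $Tb=b$.

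We claim that $\langle a,b\rangle\ne0$. Suppose otherwise, and scale $x$ so that $\|b\|=1$. If $\langle a,a_l\rangle^2>\frac34$, then $\langle b,a_l\rangle^2<\frac14<\frac13\langle a,a_l\rangle^2$. For every other $l$, (4) gives $\mu-e_l^2\ge\eta$, so $c_l\le\frac1{2n}$. Therefore
$$1=b^\intercal Tb\le\tfrac13a^\intercal Ta+\tfrac12\le\tfrac56,$$
a contradiction.

The linear functional $x\mapsto\langle a,V^\intercal Ex\rangle$ is thus injective on the top eigenspace, which must be a line. Let $x(a)$ be the unit vector of this line on which the functional is positive. It is continuous in $a$ because the eigenvalue is simple. It is odd because $E$ is even in $a$. ∎

*Proof of Theorem 3.1(c).* Apply Lemma 3.3 with $p=\lfloor(M-1)/2\rfloor$. Take $\mathcal A^*=J$, adding a zero feature with a zero label if $M$ is even. By compactness, $\kappa:=\max_a\sigma_2(J(\phi(a)))/\sigma_1(J(\phi(a)))<1$. For $t>0$ with $(1+t)\kappa<1$, let
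$$y_a=\frac{\lambda(1+t)}{\sigma_1(J(\phi(a)))}\,\phi(a),\qquad\mathcal T=\{y_a:a\in S^p\}.$$
The matrix $J_a=J(y_a)=-\nabla\hat L_{y_a}(0)$ satisfies $\sigma_2(J_a)<\lambda<\sigma_1(J_a)$. The second inequality shows that $\boldsymbol\delta=0$ is not optimal. Compactness then gives $\varepsilon_0$.

Comparing an optimum $\boldsymbol\delta^\star$ with $0$ gives
$$\tfrac12\|\mathcal A\boldsymbol\delta^\star\|^2\le t\lambda\|\boldsymbol\delta^\star\|_*\le\tfrac t2\|y_a\|^2.$$
For small $t$, the matrix $J_a-\mathcal A^*\mathcal A\boldsymbol\delta^\star$ therefore has $\sigma_2<\lambda$, uniformly in $a$. This matrix lies in $\lambda\,\partial\|\boldsymbol\delta^\star\|_*$, so at least $\operatorname{rank}\boldsymbol\delta^\star$ of its singular values equal $\lambda$. Hence $\boldsymbol\delta^\star$ has rank one. Fix such a $t$.

Now take a rule with $rs<M/2$, which means $rs\le p$. The map
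$$a\mapsto\big(\mathbf u_1(y_a)^\intercal x(a),\dots,\mathbf u_s(y_a)^\intercal x(a)\big)\in\mathbb R^{rs}$$
is continuous and odd, so it vanishes at some $a$. There, each product $\boldsymbol\delta=\mathbf u_j\mathbf v_j^\intercal$ satisfies $x(a)^\intercal\boldsymbol\delta=0$, which gives $\langle J_a,\boldsymbol\delta\rangle\le\sigma_2(J_a)\|\boldsymbol\delta\|_*$. By convexity,
$$F_{y_a}(Q_j(y_a))\ge\hat L_{y_a}(0)-\langle J_a,\boldsymbol\delta\rangle+\lambda\|\boldsymbol\delta\|_*\ge F_{y_a}(0).\qquad∎$$

**Classification.** The rank lower bound used only convexity and the gradient at zero. It therefore also holds for the logistic loss with fixed labels $Y_i\in\{\pm1\}$ and varying sample weights $\theta\in[0,1]^N$. Take zero pre-trained logits and $\mathbf G(X_i)=2NcY_i\,\mathcal A^*\mathbf e_i$, where $\mathbf e_i$ is the $i$-th standard basis vector. Then $-\nabla\hat L_\theta(0)=c\,\mathcal A^*\theta$, and the weights $\theta=y_a/c$ lie in $[0,1]^N$ for large $c$.

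## 4 Each task parameter costs one rank

We now let the features vary as well. In this generality the threshold can be found exactly.

**Theorem 4.1.** *Let $\lambda>0$, $p\ge0$, and $s\ge1$. Rank $r$ suffices with $s$ heads for every $p$-parameter family, for all $m$ and $n$, if and only if*
$$r\ge\rho+\lfloor p/s\rfloor .$$

For $p=0$, this is the existence bound of Jang et al. (2024). For $p>0$, a generic perturbation no longer excludes optima of rank greater than $\rho$. The proof shows that such optima occur in high enough codimension to cost no additional columns.

### 4.1 Proof of sufficiency

Call $B\subseteq\mathcal M\times\mathbb R^e$ *$c$-thin* if it is covered by countably many sets of the form
$$\{(\theta,\psi(\theta,z)):(\theta,z)\in O\},$$
where $O\subseteq\mathcal M\times\mathcal Z$ is open, $\mathcal Z$ is a manifold of dimension at most $e-c$, and $\psi$ is $C^1$.

**Lemma 4.2.** *If $B$ is $c$-thin and $sc>p$, then almost every $(\omega_1,\dots,\omega_s)\in(\mathbb R^e)^s$ has the following property: for every $\theta$, there is $j$ with $(\theta,\omega_j)\notin B$.*

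*Proof.* The exceptional tuples lie in the images of countably many $C^1$ maps $(\theta,z_1,\dots,z_s)\mapsto(\psi_j(\theta,z_j))_{j=1}^s$. Each domain has dimension at most $p+s(e-c)<se$, so each image is a null set. ∎

We will recover factors from a sketch $Z\Pi$, where $\Pi\in\mathbb R^{d\times r}$ is fixed. Let $B$ be the set of $(\theta,P,\Pi)$ for which there are $Z\in\mathbb S^d$ and $x\neq0$ with
$$HZ=0,\qquad Hx=0,\qquad\Pi^\intercal x=0,\qquad\text{where }H=H_{\theta,P}(Z). \tag{5}$$

**Lemma 4.3.** *If $r\ge\rho$, then $B$ is $(r-\rho+1)$-thin.*

*Proof.* Cover $\mathcal M$ by countably many neighborhoods on which (2) holds, and fix the nullity $k\ge1$ of $H$. Consider triples consisting of $H\in\Sigma_k$, a line $[x]\subseteq\ker H$, and a matrix $\Pi$ with $\Pi^\intercal x=0$. They form a manifold of dimension
$$\tau(d)-\tau(k)+(k-1)+(dr-r).$$
By (2), $P$ is a smooth function of $(\theta,H,w)$, where $w$ contributes $M$ further parameters. It is also a smooth function of $(\theta,H,Z)$, where $Z$ is symmetric with range in $\ker H$ and contributes $\tau(k)$ parameters. The space of pairs $(P,\Pi)$ has dimension $\tau(d)+dr$. The two parametrizations therefore have codimensions
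$$r-k+1+\tau(k)-M\qquad\text{and}\qquad r-k+1, \tag{6}$$
respectively. Use the second when $k\le\rho$. Use the first, together with (1), when $k>\rho$. ∎

*Proof of sufficiency in Theorem 4.1.* The hypothesis is equivalent to $s(r-\rho+1)>p$. By Lemmas 4.2 and 4.3, we can choose $P_j\in\mathcal P_\varepsilon$ and $\Pi_j$ such that
$$\text{for every }\theta\in\mathcal T\text{, some }j\text{ has }(\theta,P_j,\Pi_j)\notin B. \tag{7}$$

For $\eta>0$, let
$$Z_j^\eta(\theta)=\operatorname*{argmin}_{Z\succeq0}\ \Psi_{\theta,P_j}(Z)+\frac\eta2\|Z\|_F^2 .$$
This minimizer is unique and has trace at most $\Lambda$, so it is continuous in $\theta$. By (3) and the optimality condition, $Z=Z_j^\eta(\theta)$ satisfies
$$\Psi_{\theta,0}(Z)\le F_\theta^\star+\frac\varepsilon2+\frac{\eta\Lambda^2}2,\qquad\big(H_{\theta,P_j}(Z)+\eta Z\big)Z=0. \tag{8}$$

We claim that, for all small $\eta$, every $\theta\in\mathcal T$ has a head $j$ with
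$$\|\Pi_j^\intercal x\|\ge\eta\|x\|\qquad\text{for all }x\in\mathcal R(Z_j^\eta(\theta)). \tag{9}$$
Otherwise there are $\eta_i\to0$, tasks $\theta_i$, and, for every $j$, unit vectors $x_{ij}\in\mathcal R(Z_j^{\eta_i}(\theta_i))$ with $\|\Pi_j^\intercal x_{ij}\|<\eta_i$. By (8), the corresponding matrix $H+\eta_iZ$ annihilates both $Z$ and $x_{ij}$. Pass to a subsequence along which the tasks, matrices, and vectors converge. The limits satisfy (5) for every $j$, which contradicts (7).

Define the heads by a regularized Nyström formula (cf. Williams and Seeger, 2001):
$$Q_j(\theta)=Z\Pi_j\big(\Pi_j^\intercal Z\Pi_j+\eta^3I\big)^{-1/2},\qquad Z=Z_j^\eta(\theta).$$
They are continuous on all of $\mathcal T$. With $C=Z^{1/2}\Pi_j$, we have
$$Z-Q_jQ_j^\intercal=\eta^3Z^{1/2}(CC^\intercal+\eta^3I)^{-1}Z^{1/2}.$$
When (9) holds, $CC^\intercal\succeq\eta^2Z$, and so $0\preceq Z-Q_jQ_j^\intercal\preceq\eta I$. The function $\Psi_{\theta,0}(Z)$ is uniformly continuous on $\mathcal T\times\{Z\succeq0:\operatorname{tr}Z\le\Lambda\}$. By (8), the rule is $\varepsilon$-optimal for small $\eta$. ∎

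### 4.2 Proof of necessity

*Proof of necessity in Theorem 4.1.* Take $\mathcal T=\mathcal M=\mathbb{RP}^p$ and $m=n=p+\rho$. For $a\in S^p$, let
$$U_a=\begin{bmatrix}a&0\\0&I_{\rho-1}\end{bmatrix},\qquad X=\tfrac12U_a^\intercal(\boldsymbol\delta+\boldsymbol\delta^\intercal)U_a,\qquad\hat L_{[a]}(\boldsymbol\delta)=\tfrac12\|X-(1+\lambda)I_\rho\|_F^2 .$$
Replacing $a$ by $-a$ conjugates $X$ by an orthogonal matrix, so the risk depends only on the line $[a]$. Locally it is a squared loss with $\tau(\rho)\le M$ smooth features, which we pad with zero features.

Since $\|\boldsymbol\delta\|_*\ge\operatorname{tr}X$,
$$\hat L_{[a]}(\boldsymbol\delta)+\lambda\|\boldsymbol\delta\|_*\ge\tfrac12\|X-I\|_F^2+\rho\big(\lambda+\tfrac{\lambda^2}2\big).$$
Equality holds at $\boldsymbol\delta=U_aU_a^\intercal$, where $X=I$. Hence $F_{[a]}(Q)<F_{[a]}^\star+\frac12$ forces $\|X-I\|_F<1$, and so $X\succ0$. In that case $U_a^\intercal\mathbf u\mathbf v^\intercal U_a$ is invertible, and $\mathbf u^\intercal$ is injective on $\mathcal R(U_a)$.

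Suppose a $\frac12$-optimal rule exists. Then $r\ge\rho$. The open sets $O_j=\{\theta:F_\theta(Q_j(\theta))<F_\theta^\star+\frac12\}$ cover $\mathbb{RP}^p$. The spaces $\mathcal R(U_a)$ form the bundle $\xi\oplus\mathbb R^{\rho-1}$, and over $O_j$ the map $\mathbf u_j^\intercal$ embeds it in the trivial bundle $\mathbb R^r$. The orthogonal complement has rank $r-\rho$ and total class
$$(1+\zeta)^{-1}=1+\zeta+\zeta^2+\cdots.$$
Classes above the rank of a bundle vanish, so $\zeta^{r-\rho+1}$ restricts to zero on $O_j$. It therefore lifts to $H^*(\mathbb{RP}^p,O_j;\mathbb Z_2)$. The product of the $s$ lifts lies in $H^*(\mathbb{RP}^p,\bigcup_jO_j;\mathbb Z_2)=0$. Thus $\zeta^{s(r-\rho+1)}=0$, which means $s(r-\rho+1)>p$. ∎

**Globally defined features.** Some features in this example change sign around a loop of tasks. To avoid this, use $U_a=I_\rho\otimes a$ and $m=n=\rho(p+1)$. The features are then functions on $\mathbb{RP}^p$, and the bundle is $\xi^{\oplus\rho}$. Put $q=\lfloor p/s\rfloor$. The coefficient of $\zeta^q$ in $(1+\zeta)^{-\rho}$ is $\binom{\rho+q-1}q$ modulo $2$. Whenever it is odd, the same argument gives $r\ge\rho+q$. In every case, applying the argument to one summand $\xi$ gives $r\ge\max\{\rho,q+1\}$, which is more than half the threshold.

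## 5 GD finds a continuous solution

The guarantee of Jang et al. (2024) says that, for each task, almost every seed succeeds. We now exchange the quantifiers and find seeds that serve all tasks. A seed consists of a perturbation and an initialization of both factors.

**Theorem 5.1.** *Consider a $p$-parameter family in which each $\hat L_\theta$ is real-analytic, as holds for the squared and cross-entropy losses. Let*
$$r\ge\rho+\lfloor p/s\rfloor+1$$
*and $\varepsilon,R>0$. For every sufficiently small $\alpha>0$ and almost all seeds $(P_j,Q_j^0)_{j=1}^s$ with $P_j\in\mathcal P_\varepsilon$ and $\|Q_j^0\|_F<R$, the iterations*
$$Q_j^{t+1}(\theta)=Q_j^t(\theta)-\alpha\nabla F_{\theta,P_j}(Q_j^t(\theta))$$
*have the following properties.*

*(a) For every $\theta\in\mathcal T$, at least one run $j$ converges to a global minimizer of $F_{\theta,P_j}$.*

*(b) For all sufficiently large $t$, the rule $(Q_1^t,\dots,Q_s^t)$ is $\varepsilon$-optimal.*

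At $p=0$, the hypothesis is exactly $\frac{r(r+1)}2>KN$. By Theorem 4.1, no continuous procedure can lower it by more than one.

For a compact set of labelings of fixed inputs, take $p=KN$. One seed then serves all labelings at rank $KN+\rho+1$. At rank $2\rho+1$, any number $s>KN/(\rho+1)$ of seeds is enough, while Theorem 3.1(c) requires $s\ge KN/(4\rho+2)$. At this rank, the worst-case number of seeds is therefore $\Theta(\sqrt{KN})$.

The proof, in Appendix B, refines the saddle-avoidance argument of Lee et al. (2016). Each unused column of $Q$ supplies a descent direction, so the bad seeds have high codimension.

## 6 Low-rank factors are sensitive on average

The construction in Lemma 3.3 uses very wide matrices and may give a small gap $\varepsilon_0$. It also guarantees only one bad labeling. We now obtain a constant gap at width proportional to $KN$, together with an average-case bound.

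Let $m=n$, and assume
$$\tfrac78\|\boldsymbol\delta\|_F^2\le\|\mathcal A\boldsymbol\delta\|^2\le\tfrac98\|\boldsymbol\delta\|_F^2\qquad\text{whenever }\operatorname{rank}\boldsymbol\delta\le2. \tag{10}$$
For features with independent $\mathcal N(0,1/M)$ entries, this holds with probability $1-e^{-\Omega(M)}$ once $M\ge Cn$, where $C$ is an absolute constant (Candès and Plan, 2011, Theorem 2.3). We may therefore take $n=\Theta(KN)$.

Let $a$ be uniform on $S^{n-1}$ and let $y_a=\mathcal A(aa^\intercal)$. The *gain* of a map $Q\colon\mathbb R^M\to\mathbb R^{2n\times r}$ is
$$\Gamma(a)=F_{y_a}(0)-F_{y_a}(Q(y_a)).$$
If $Q$ is $C^1$, its *sensitivity* is $(\mathbb E\|DQ(y_a)\|^2)^{1/2}$, where the operator norm is taken from the Euclidean norm to the Frobenius norm.

**Theorem 6.1.** *Consider the squared loss with $\lambda=\frac14$. Assume (10), $n\ge17$, and $1\le r\le n$.*

*(a) For every $a$, some rank-one adapter gains at least $\frac3{16}$. If $r<n$, every continuous $Q$ has $\Gamma(a)\le0$ for some $a$.*

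*(b) For every $L>0$, the supremum over $C^1$ maps of sensitivity at most $L$ satisfies*
$$\frac1{18}\min\Big\{1,\frac{rL^2}n\Big\}\le\sup_Q\mathbb E\,\Gamma\le3\min\Big\{1,\frac{rL^2}n\Big\}.$$

The proof is in Appendix C. By (10), the product map $y_a\mapsto aa^\intercal$ is $\sqrt{8/7}$-Lipschitz. Factors with constant average gain instead need sensitivity of order $\sqrt{KN/r}$, which is $(KN)^{1/4}$ at rank $\rho$. This expression has the same form as the law of robustness conjectured by Bubeck et al. (2021). That law concerns the dependence of predictions on inputs, whereas ours concerns the dependence of parameters on labels.

## 7 Conclusion

With weight decay, rank of order $\sqrt{KN}$ solves each fine-tuning task, while rank of order $KN$ can be needed to solve all labelings continuously. For general families the threshold is $\rho+\lfloor p/s\rfloor$, and gradient descent comes within one of it. We have not determined the constant between $\frac12$ and $1$ for fixed inputs, or whether gradient descent needs its extra column. Theorem 5.1 also gives no bound on the number of steps.

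## References

- Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Agrachev, A. and Lerario, A. (2012). Systems of quadratic inequalities. *Proc. London Math. Soc.* 105.
- Amitsur, S. A. (1965). Generalized polynomial identities and pivotal monomials. *Trans. AMS* 114.
- Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13.
- Barvinok, A. (2001). A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.* 25.
- Bellon, A., Dressler, M., Kungurtsev, V., Mareček, J., and Uschmajew, A. (2022). Time-varying semidefinite programming: path following a Burer–Monteiro factorization. arXiv:2210.08387.
- Boumal, N., Voroninski, V., and Bandeira, A. (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*.
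- Brešar, M. and Šemrl, P. (1999). On locally linearly dependent operators and derivations. *Trans. AMS* 351.
- Bubeck, S., Li, Y., and Nagaraj, D. (2021). A law of robustness for two-layers neural networks. *COLT*.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57.
- Charakorn, R., Cetin, E., Tang, Y., and Lange, R. (2025). Text-to-LoRA: instant transformer adaption. *ICML*.
- Chase, Z., Chornomaz, B., Moran, S., and Yehudayoff, A. (2024). Local Borsuk–Ulam, stability, and replicability. *STOC*.
- Dym, N., Lawrence, H., and Siegel, J. (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*.
- Helmke, U. and Shayman, M. (1995). Critical points of matrix least squares distance functions. *Linear Algebra Appl.* 215.
- Hopf, H. (1940). Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljschr. Naturforsch. Ges. Zürich* 85.
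- Hu, E. et al. (2021). LoRA: low-rank adaptation of large language models. arXiv:2106.09685.
- Jang, U., Lee, J. D., and Ryu, E. K. (2024). LoRA training in the NTK regime has no spurious local minima. *ICML*.
- Kim, J., Kim, J., and Ryu, E. K. (2025). LoRA training provably converges to a low-rank global minimum or it fails loudly. *ICML*.
- Lee, J. D., Simchowitz, M., Jordan, M., and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Liu, Y. et al. (2026). SHINE: a scalable in-context hypernetwork for mapping context to LoRA in a single pass. arXiv:2602.06358.
- McRae, A. and Zhang, R. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- Milnor, J. and Stasheff, J. (1974). *Characteristic Classes*. Princeton University Press.
- Nguyen-Chi, L., Nguyen, Q., Nguyen-Cung, T., and Nguyen, B. T. (2026). How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.
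- Park, J. (2026). Rethinking the rank threshold for LoRA fine-tuning. arXiv:2605.03724.
- Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23.
- Recht, B., Fazel, M., and Parrilo, P. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52.
- Schwarz, A. (1966). The genus of a fiber space. *AMS Translations* 55.
- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Smale, S. (1987). On the topology of algorithms, I. *J. Complexity* 3.
- Toms, A. (2008). Stability in the Cuntz semigroup of a commutative C\*-algebra. *Proc. London Math. Soc.* 96.
- Williams, C. and Seeger, M. (2001). Using the Nyström method to speed up kernel machines. *NeurIPS* 13.

## A Omitted proofs of Section 3

*Proof of Theorem 3.1(a).* With fixed inputs, $\mathcal B_\theta=\mathcal B$. As in Jang et al. (2024), the set
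$$\bigcup_{k>\rho}\big(\Sigma_k-\tfrac\lambda2I+\mathcal R(\mathcal B^*)\big)$$
is null, because each term is a smooth image of a manifold of dimension $\tau(d)-\tau(k)+M<\tau(d)$. Choose $P\in\mathcal P_\varepsilon$ outside this set, and define $Z^\eta(\theta)$ as in Section 4.1.

Suppose $\operatorname{rank}Z^{\eta_i}(\theta_i)>\rho$ along a sequence with $\eta_i\to0$. By (8), the corresponding matrices $H+\eta_iZ$ have nullity greater than $\rho$. So does any subsequential limit. Such a limit exists and has the form (2), which contradicts the choice of $P$. Hence $\operatorname{rank}Z^\eta(\theta)\le\rho$ on $\mathcal T$ for small $\eta$.

Let $\boldsymbol\delta(\theta)$ be the upper right block of $Z^\eta(\theta)$. Since $\|\bar Z\|_*\le\frac12\operatorname{tr}Z$ for $Z\succeq0$, the claim follows from (8). ∎

*Proof of Theorem 3.1(b).* Let $r=M$. In Lemma 4.3, use the parametrization by $w$ for every $k$. With fixed inputs, this parametrization does not involve $\theta$. By (6), its codimension is $1+\tau(k)-k\ge1$. The pairs $(P,\Pi)$ with $(\theta,P,\Pi)\in B$ for some $\theta$ therefore form a null set. This gives (7) with $s=1$, and the rest of Section 4.1 applies unchanged. ∎

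*Proof of Proposition 3.2.* We iterate a standard argument on locally linearly dependent operators (Amitsur, 1965; Brešar and Šemrl, 1999). Let $\mathcal S_0=\mathcal R(\mathcal A^*)$. For $j=1,\dots,r$, choose $x_j\in\mathbb R^n$ to maximize $k_j=\dim(\mathcal S_{j-1}x_j)$, and let
$$\mathcal S_j=\{G\in\mathcal S_{j-1}:Gx_j=0\}.$$
Then $\sum_jk_j\le M<\tau(r)$, so some $j$ has $k_j\le r-j$. Fix this $j$ and put $\mathcal V=\mathcal S_{j-1}x_j$.

We claim that every $G\in\mathcal S_j$ has range in $\mathcal V$. Suppose $Gx\notin\mathcal V$. Choose $G_1,\dots,G_{k_j}\in\mathcal S_{j-1}$ such that the vectors $G_ix_j$ form a basis of $\mathcal V$. For small $t\ne0$, the vectors $G_i(x_j+tx)$ and $t^{-1}G(x_j+tx)=Gx$ are linearly independent. This contradicts the maximality of $k_j$.

Let $\mathbf v_0=[x_1,\dots,x_j]$, and let $\mathbf u_0\in\mathbb R^{m\times(r-j)}$ have range $\mathcal V$. Consider the linear space
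$$\mathcal W=\{\mathbf u_1\mathbf v_0^\intercal+\mathbf u_0\mathbf v_1^\intercal:\ \mathbf u_1\in\mathbb R^{m\times j},\ \mathbf v_1\in\mathbb R^{n\times(r-j)}\}.$$
Any $G\in\mathcal S_0\cap\mathcal W^\perp$ satisfies $G\mathbf v_0=0$ and $\mathbf u_0^\intercal G=0$, so $G=0$ by the claim. Thus $\mathcal A(\mathcal W)=\mathcal R(\mathcal A)$. A pseudoinverse now gives $(\mathbf u_1,\mathbf v_1)$, linear in $y$, whose prediction is the projection of $y$ onto $\mathcal R(\mathcal A)$. Take $\mathbf u=[\mathbf u_1,\mathbf u_0]$ and $\mathbf v=[\mathbf v_0,\mathbf v_1]$. ∎

## B Omitted proof of Theorem 5.1

We use two published results.

**Lemma B.1** (special case of Absil et al., 2005, Theorem 3.2). *Let $f$ be real-analytic. A bounded sequence $x_{t+1}=x_t-\alpha\nabla f(x_t)$ with $f(x_{t+1})\le f(x_t)-\frac\alpha2\|\nabla f(x_t)\|^2$ converges to a stationary point.*

**Lemma B.2** (Shub, 1987, Theorem III.7). *Let $z$ be a fixed point of a smooth local diffeomorphism $\Phi$. Let $E^{cs}$ and $E^u$ be the generalized eigenspaces of $D\Phi(z)$ for eigenvalues of modulus at most $1$ and greater than $1$, respectively. There are a neighborhood $O$ of $z$ and an embedded $C^1$ disc $W$, tangent to $E^{cs}$ at $z$, such that $W$ contains every point whose forward orbit stays in $O$.*

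*Proof of Theorem 5.1.*

**Every run converges.** Let $\mathcal K=\mathcal T\times\overline{\mathcal P_\varepsilon}$. Let $b$ bound $F_{\theta,P}(Q)$ for $(\theta,P)\in\mathcal K$ and $\|Q\|_F\le R$, and put $R'=\sqrt{2b/\lambda}$. Then $F_{\theta,P}(Q)\le b$ implies $\|Q\|_F\le R'$. Let $\beta$ bound the gradient and the Hessian in $Q$ on $\mathcal K\times\{\|Q\|_F\le R'+1\}$, and take $\alpha<1/\beta$.

By induction, each step has length less than $1$, satisfies the descent inequality of Lemma B.1, and stays in $\{\|Q\|_F\le R'\}$. Every run therefore converges to a stationary point $Q$, at which
$$HQ=0,\qquad H=H_{\theta,P}(QQ^\intercal).$$
If $H\succeq0$, then $QQ^\intercal$ minimizes the convex function $\Psi_{\theta,P}$ on $\mathbb S_+^d$, so $Q$ is a global minimizer. Otherwise we call the stationary triple $(\theta,P,Q)$ *bad*.

**Bad triples have many descent directions.** Let $(\theta,P,Q)$ be bad with $\operatorname{rank}Q=k$, and choose $x$ with $x^\intercal Hx<0$. For $z\in\ker Q$,
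$$(Q+txz^\intercal)(Q+txz^\intercal)^\intercal=QQ^\intercal+t^2\|z\|^2xx^\intercal .$$
The Hessian is thus negative definite on $\{xz^\intercal:z\in\ker Q\}$. It has $\iota\ge r-k$ negative eigenvalues.

**Bad seeds form a thin set.** Consider the map
$$\Phi(\theta,P,Q)=\big(\theta,P,Q-\alpha\nabla F_{\theta,P}(Q)\big)$$
and the projection $\pi(\theta,P,Q)=(\theta,P)$. The derivative of $\Phi$ is block triangular, with diagonal blocks $I$ and $I-\alpha\nabla^2F_{\theta,P}$. Hence $\Phi$ is a local diffeomorphism at every point of $\mathcal K\times\{\|Q\|_F\le R'\}$.

At a bad triple of rank $k$ in this set, $E^u$ has dimension $\iota$ and lies in $\ker D\pi$. After shrinking $O$ and $W$ in Lemma B.2, the disc $W$ has codimension $\iota\ge r-k$ and $\pi|_W$ is a submersion. For each $k$, countably many such neighborhoods $O$ cover the bad triples of rank $k$.

A run converging to a bad triple of rank $k$ eventually stays in one of these neighborhoods. Its starting point therefore lies in $\Phi^{-t}(W)$ for some $t$, and $\Phi^t$ is a local diffeomorphism there. On the open set where $\Phi^t$ is a local diffeomorphism, $\Phi^{-t}(W)$ is a $C^1$ submanifold of codimension $\iota$. Since $\pi\circ\Phi=\pi$, the restriction of $\pi$ to it is a submersion. It is thus covered by countably many $C^1$ parametrizations
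$$(\theta,P,z)\mapsto(\theta,P,\psi(\theta,P,z)),\qquad z\in\mathbb R^{dr-\iota}, \tag{11}$$
defined on open sets.

If $k\le\rho$, these sets are $(r-\rho)$-thin. If $k>\rho$, the matrix $H$ at the limit has nullity $k'\ge k$. By (2),
$$P=H-\tfrac\lambda2I-\mathcal B_\theta^*w,\qquad(H,w)\in\Sigma_{k'}\times\mathbb R^M.$$
Substitute this into (11), locally in $\theta$. The result is a parametrization by $(\theta,H,w,z)$ whose codimension is at least
$$r-k+\tau(k)-M\ge r-\rho,$$
by (1). The set of all $(\theta,P,Q^0)$ that lead to a bad triple is therefore $(r-\rho)$-thin. Since $s(r-\rho)>p$, Lemma 4.2 proves (a).

**One stopping time serves all tasks.** Let $\mathcal T_t$ be the set of $\theta\in\mathcal T$ with
$$\min_jF_{\theta,P_j}(Q_j^t(\theta))<F_\theta^\star+\varepsilon.$$
These sets are open in $\mathcal T$, and they increase with $t$ because every run descends. For each $\theta$, some run has a limit $Q$ such that $QQ^\intercal$ minimizes $\Psi_{\theta,P_j}$. By (3), the sets $\mathcal T_t$ cover $\mathcal T$. By compactness, $\mathcal T_t=\mathcal T$ for all large $t$. Since $F_\theta\le F_{\theta,P_j}$, this proves (b). ∎

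## C Omitted proof of Theorem 6.1

**Two estimates on the gain.** Let $g=\|y_a\|^2\in[\frac78,\frac98]$. An adapter with $\mathbf u=\mathbf v$ and $\mathbf u\mathbf v^\intercal=t\,aa^\intercal$ has gain
$$\big(g-\tfrac14\big)t-\tfrac g2t^2. \tag{12}$$

Polarizing (10) gives $|\langle\mathcal AX,\mathcal AX'\rangle-\langle X,X'\rangle|\le\frac18$ for rank-one matrices $X,X'$ of unit norm. Hence $\|\mathcal A^*y_a-aa^\intercal\|\le\frac18$. For a general map $Q$, put
$$\mathbf w=\tfrac12(\mathbf u+\mathbf v),\qquad\varphi(a)=\mathbf w(y_a)^\intercal a\in\mathbb R^r.$$
The map $\varphi$ is odd. We have $a^\intercal\mathbf u\mathbf v^\intercal a\le\|\varphi(a)\|^2$ and $\|\mathbf u\mathbf v^\intercal\|_*\le\frac12\|Q\|_F^2$. Therefore
$$\Gamma(a)\le\langle\mathcal A^*y_a,\mathbf u\mathbf v^\intercal\rangle-\tfrac18\|Q\|_F^2\le\|\varphi(a)\|^2-\tfrac1{16}\|Q\|_F^2. \tag{13}$$

**Part (a).** At $t=1$, (12) equals $\frac g2-\frac14\ge\frac3{16}$. If $r<n$, the Borsuk–Ulam theorem gives a zero of $\varphi$. By (13), $\Gamma\le0$ there.

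**Upper bound in (b).** For a unit vector $b\perp a$,
$$D\varphi(a)[b]=\mathbf w^\intercal b+\big(D\mathbf w(y_a)[\mathcal A(ab^\intercal+ba^\intercal)]\big)^\intercal a .$$
As a linear map of $b$, the first term has squared Frobenius norm at most $\frac12\|Q\|_F^2$. The second has rank at most $r$. By (10), its squared operator norm is at most $\frac12\cdot\frac98\cdot2\,\|DQ\|^2$. Thus
$$\|D\varphi\|_F^2\le\|Q\|_F^2+\tfrac94r\|DQ\|^2.$$
An odd map has mean zero, so the Poincaré inequality on $S^{n-1}$ gives $\mathbb E\|\varphi\|^2\le\frac1{n-1}\mathbb E\|D\varphi\|_F^2$. Insert this into (13). Since $n-1\ge16$,
$$\mathbb E\,\Gamma\le\frac{9rL^2}{4(n-1)}\le\frac{3rL^2}n.$$
In addition, $\Gamma\le g/2<1$.

**Lower bound in (b).** Let $\Pi$ consist of the first $r$ columns of $I_n$. Put $\kappa^2=\frac16\min\{L^2,n/r\}$, and set
$$\mathbf u(y_a)=\mathbf v(y_a)=\kappa\,aa^\intercal\Pi .$$
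By (10), the map $[a]\mapsto y_a$ is a smooth embedding of $\mathbb{RP}^{n-1}$. The formula therefore defines a smooth map on its image. Again by (10), the tangential derivative has squared norm at most $\frac{16}7\kappa^2\le L^2$. Extend the map to $\mathbb R^M$ using the nearest-point projection on a tubular neighborhood and a cutoff equal to $1$ near the image. The derivative bound at each $y_a$ is preserved.

The product is $t\,aa^\intercal$ with $t=\kappa^2\|\Pi^\intercal a\|^2$. The moments of $t$ are
$$\bar t:=\mathbb E\,t=\frac16\min\Big\{1,\frac{rL^2}n\Big\},\qquad\mathbb E\,t^2=\kappa^4\frac{r(r+2)}{n(n+2)}\le3\bar t^{\,2}.$$
By (12) and $\bar t\le\frac16$,
$$\mathbb E\,\Gamma\ge\tfrac58\bar t-\tfrac{27}{16}\bar t^{\,2}\ge\tfrac13\bar t .\qquad∎$$
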